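\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bv}{\mathbf{B}}
\newcommand{\Cv}{\mathbf{C}}
\newcommand{\Lv}{\mathbf{L}}
\newcommand{\Mv}{\mathbf{M}}
\newcommand{\tA}{\mathsf{A}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\W}{\mathscr{W}}
\DeclareMathOperator{\rank}{rank}

\title{\bf Structural Controllability of Polysystems:\\ A Short Proof of the Hypergraph Criterion in Rank Form}
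\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pickard proposed that an odd, homogeneous polynomial system is structurally controllable exactly when its directed hypergraph has no dilation and no inaccessible vertex. We give a short, self-contained proof of this criterion in the form that his argument addresses, where controllability is measured by the rank of the tensor controllability matrix. The proof covers every degree and every sparsity structure, and it includes Lin's theorem. For a nonsymmetric tensor, however, full rank does not imply strong controllability. For strong controllability itself we prove that the two conditions are necessary, and that they are sufficient if the hypergraph has a matching with nonsingular cyclic blocks or if, with $n$ states, at most $n+1$ of the coefficients already satisfy them. Sufficiency without such a hypothesis is not proved here.
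\end{abstract}

\section{Introduction}
Consider the control system
\begin{equation}\label{eq:system}
    \dot{\xv}=\fv(\xv)+\Bv\uv=\tA\xv^{d}+\Bv\uv
\end{equation}
with state $\xv\in\R^n$ and input $\uv\in\R^m$. The drift $\fv$ is a homogeneous polynomial map of odd degree $d$, represented by a tensor $\tA$ with $k=d+1$ modes. The system is \textit{strongly controllable} if any state can be steered to any other in any positive time. Structural controllability asks what the positions of the nonzero coefficients alone allow.

\begin{defn}[Structurally Controllable]
    A \textit{realization} of $(\tA,\Bv)$ is a real pair $(\hat\tA,\hat\Bv)$ whose nonzero entries occupy the same positions. The pair $(\tA,\Bv)$ is structurally controllable if one of its realizations is strongly controllable.
\end{defn}

For $d=1$ the answer is classical.

\begin{thm}[\cite{lin1974,shields1976}]\label{thm:lin}
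    A linear system is structurally controllable if and only if its graph has no dilation and no inaccessible vertex.
\end{thm}

\citet[Theorem 2]{pickard2023} stated the same criterion for \eqref{eq:system}, with a directed hypergraph $\h(\tA,\Bv)$ in place of the graph. His argument identifies strong controllability with full rank of a controllability matrix $\Cv(\tA,\Bv)$ due to \citet{chen2021}, and then studies that rank. Its decisive step, from a rank deficiency to an obstruction in the hypergraph, is asserted rather than derived. Later, \citet{pickard2026} proved that the two conditions are necessary. They proved sufficiency when a subsystem with at most $n+1$ nonzero coefficients already satisfies the conditions. We know of no complete proof for general $d$, either for the rank or for strong controllability.

Our main result is the statement about the rank, without restriction.

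\begin{thm}[Rank Form]\label{thm:rank}
    A pair $(\tA,\Bv)$ has a realization with $\rank\Cv(\hat\tA,\hat\Bv)=n$ if and only if $\h(\tA,\Bv)$ has no hyperedge dilation and no inaccessible vertex.
\end{thm}

The proof uses Hall's marriage theorem, linear algebra, and degrees of polynomials. It needs no cactus decomposition or eigenvalue test, and it yields Theorem \ref{thm:lin} as the case $d=1$.

The rank test characterizes strong controllability when the tensor is symmetric in its first $d$ modes, but it can fail otherwise (Section \ref{sec:limits}). Thus Theorem \ref{thm:rank} falls short of Pickard's theorem read as a statement about the trajectories of \eqref{eq:system}. For that reading we prove the following. Call a matching \textit{regular} if the cyclic blocks of its exponent matrix are nonsingular (Definition \ref{def:regular}).

\begin{thm}\label{thm:dynamic}
    Let each monomial of $\fv$ occupy a single column of the unfolding $\tA_{(k)}$. If $(\tA,\Bv)$ is structurally controllable, then $\h(\tA,\Bv)$ has no hyperedge dilation and no inaccessible vertex. The converse holds under either of the following hypotheses:
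    \begin{itemize}
        \item[(a)] $\h(\tA,\Bv)$ has a regular matching;
        \item[(b)] all but at most $n+1$ entries of $(\tA,\Bv)$ can be set to zero without creating a dilation or an inaccessible vertex.
    \end{itemize}
\end{thm}

The necessity and part (b) are due to \citet{pickard2026}, and we include short proofs of them. Part (a) places no bound on the number of coefficients.

Several ingredients have precedents. The reduction to an acyclic accessible part together with a matching appears in \citet{pickard2026}. In the linear theory it is familiar that accessibility excludes nonzero uncontrollable modes, while a matching excludes the zero mode (see \cite{glover1976,hosoe1979}), and our proof divides the work in the same way. The iteration in Proposition \ref{prop:transfer} is the one that computes extinction probabilities of a branching process (\cite{harris1963}). The support argument in Proposition \ref{prop:matching} resembles the Kruskal rank bound for Khatri--Rao products (\cite{sidiropoulos2000}). Removing a term by setting one of its linear factors to zero, as in Lemma \ref{lem:monomials}, is standard in identity testing (\cite{kayal2007}).

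Section \ref{sec:poly} recalls the controllability matrix and Section \ref{sec:hyper} the hypergraph. Theorem \ref{thm:rank} is proved in Section \ref{sec:main} and Theorem \ref{thm:dynamic} in Section \ref{sec:tests}.

\section{Polynomial Systems}\label{sec:poly}
We need one result from control theory, and only for Theorem \ref{thm:dynamic}.

\begin{thm}[\cite{jurdjevic1985}]\label{thm:jk}
    For $\fv$ homogeneous of odd degree, system \eqref{eq:system} is strongly controllable if and only if the Lie algebra generated by $\fv$ and the columns of $\Bv$ has rank $n$ at the origin.
\end{thm}

\subsection{Tensors and the Controllability Matrix}
We regard $\tA$ as the multilinear map with components
\begin{equation*}
    \tA(\vv^1,\dots,\vv^d)_i=\sum_{j_1,\dots,j_d}\tA_{j_1\dots j_d\,i}\,v^1_{j_1}\cdots v^d_{j_d},
\end{equation*}
so that $\fv(\xv)=\tA(\xv,\dots,\xv)$. The unfolding $\tA_{(k)}$ is the $n\times n^d$ matrix for which this vector equals $\tA_{(k)}(\vv^1\otimes\dots\otimes\vv^d)$. Averaging over the orders of the $d$ arguments gives the \textit{symmetrization} of $\tA$, which represents the same $\fv$.

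\begin{defn}[Controllability Matrix]
    Put $\Cv_0=\Bv$ and $\Cv_{r+1}=\begin{bmatrix}\Cv_r&\tA_{(k)}(\Cv_r\otimes\dots\otimes\Cv_r)\end{bmatrix}$. Then $\Cv(\tA,\Bv)=\Cv_n$, and $\W(\tA,\Bv)$ denotes its column space.
\end{defn}

This is the space computed by Algorithm 1 of \citet{pickard2023}. The column spaces of the $\Cv_r$ stop growing within $n$ steps. Hence, over any field, $\W(\tA,\Bv)$ is the smallest subspace that contains the columns of $\Bv$ and is closed under $\tA$.

The entries of $\Cv$ are polynomials in those of $(\tA,\Bv)$, so full rank survives small perturbations. When looking for a realization of full rank, before or after symmetrization, we may therefore set some of the permitted entries to zero.

\subsection{Scope of the Rank Test}\label{sec:limits}

\begin{prop}[cf.\ \cite{chen2021}]\label{prop:test}
    If \eqref{eq:system} is strongly controllable, then $\rank\Cv(\tA,\Bv)=n$. The converse holds if $\tA$ equals its symmetrization.
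\end{prop}

\begin{proof}
    The space $\W(\tA,\Bv)$ contains $\fv(\xv)+\Bv\uv$ whenever it contains $\xv$, so trajectories from the origin stay in it. If $\tA$ is symmetric, then bracketing $\fv$ successively with constant fields $\vv^1,\dots,\vv^d$ gives the constant field $\pm d!\,\tA(\vv^1,\dots,\vv^d)$. The Lie algebra thus contains $\W(\tA,\Bv)$, and Theorem \ref{thm:jk} applies.
\end{proof}

Symmetry cannot be dropped. The system
\begin{equation*}
    \dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=u_1+u_2+x_1x_2(x_3-x_1-x_2)
\end{equation*}
preserves the plane $x_3=x_1+x_2$. Yet if each monomial is stored with its indices in nondecreasing order, then the columns $\bv_1,\bv_2$ of $\Bv$ satisfy $\tA(\bv_1,\bv_2,\bv_1)=(0,0,1)^\top$, and the rank is $3$.

\section{Directed Hypergraphs}\label{sec:hyper}

\subsection{The Hypergraph of a Pair}

\begin{defn}
    The hypergraph $\h(\tA,\Bv)$ has system vertices $1,\dots,n$, one control vertex for each input, and one hyperedge $e$ for each nonzero column of $\begin{bmatrix}\tA_{(k)}&\Bv\end{bmatrix}$.
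    \begin{itemize}
        \item The head of $e$ is the support of the column. We say that $e$ \textit{enters} the vertices of its head.
        \item Column $(j_1,\dots,j_d)$ of $\tA_{(k)}$ has tail $(j_1,\dots,j_d)$ and monomial $\xv^e=x_{j_1}\cdots x_{j_d}$.
        \item Column $j$ of $\Bv$ has the $j$th control vertex as its tail, and monomial $\xv^e=u_j$.
    \end{itemize}
\end{defn}

\citet{pickard2023} requires distinct hyperedges to have distinct unordered tails, so that each monomial occupies one column. We need this convention only for Theorem \ref{thm:dynamic}.

\subsection{Dilations and Accessibility}

\begin{defn}[Hyperedge Dilation]
    A dilation is a set $S$ of system vertices entered by fewer than $|S|$ hyperedges. A \textit{matching} is an injective map $\mu$ that assigns to every system vertex a hyperedge entering it.
\end{defn}

By the marriage theorem of \citet{hall1935}, a matching exists if and only if there is no dilation.

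\begin{defn}[Accessible Vertices]
    Let $V_0$ be the set of control vertices. Obtain $V_r$ from $V_{r-1}$ by adding the heads of all hyperedges whose tails lie in $V_{r-1}$. A vertex $i$ is accessible if it belongs to some $V_r$, and the least such $r$ is its \textit{level} $\ell(i)$.\footnote{This is the notion computed by the search algorithm of \citet{pickard2023} and adopted by \citet{pickard2026}. Read literally, the definition of a walk in the former paper also requires each tail to be a union of previously visited heads. Accessibility in that stricter sense implies ours, but it is not necessary even for $d=1$: it fails for the controllable system $\dot x_1=u$, $\dot x_2=u+x_2$, $\dot x_3=x_1$.}
\end{defn}

\section{The Rank Criterion for Polysystems}\label{sec:main}
We prove Theorem \ref{thm:rank} by showing that a dilation or an inaccessible vertex is sufficient, and then necessary, for every realization to be rank deficient.

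\subsection{The Obstructions Are Sufficient}

\begin{prop}\label{prop:easy}
    If $\h(\tA,\Bv)$ has a dilation or an inaccessible vertex, then every realization has $\rank\Cv(\hat\tA,\hat\Bv)<n$.
\end{prop}

\begin{proof}
    Two subspaces contain the columns of $\hat\Bv$ and are closed under $\hat\tA$: the vectors supported on accessible vertices, and the column space of $\begin{bmatrix}\hat\tA_{(k)}&\hat\Bv\end{bmatrix}$. An inaccessible vertex makes the first one proper. A dilation $S$ makes the second one proper, because the rows indexed by $S$ are supported on fewer than $|S|$ columns.
\end{proof}

\subsection{The Obstructions Are Necessary}\label{sec:hard}
Assume that there is no dilation and no inaccessible vertex. Fix a matching $\mu$, and number the system vertices by nondecreasing level. For each $i$ choose a hyperedge $\tau(i)$ that enters $i$ and has its tail in $V_{\ell(i)-1}$, taking $\tau(i)=\mu(i)$ whenever $\mu(i)$ qualifies. We interpolate between the two choices:
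\begin{equation}\label{eq:family}
    \dot x_i=(1-t_i)\,\xv^{\tau(i)}+t_i\,\xv^{\mu(i)},\qquad i=1,\dots,n.
\end{equation}
Placing each coefficient in the column of its hyperedge gives a pair $(\tA_t,\Bv_t)$ supported within the sparsity structure of $(\tA,\Bv)$. Let $\one$ be the all-ones vector, and define matrices $\Lv_1(t),\dots,\Lv_d(t)$ by
\begin{equation*}
    \Lv_p(t)\vv=\tA_t(\one,\dots,\one,\vv,\one,\dots,\one),\qquad\text{with $\vv$ in position $p$.}
\end{equation*}
Row $i$ of $\Lv_p(t)$ is an affine function of $t_i$ alone, and it is constant if $\tau(i)=\mu(i)$. Each $\Lv_p(0)$ is strictly lower triangular.

The first proposition carries a rank deficiency to the point $t=\one$, where only the matching remains. The second shows that it cannot occur there.

\begin{prop}\label{prop:transfer}
    Suppose that $\rank\Cv(\tA_t,\Bv_t)<n$ for all $t\in\R^n$. Then there are an integer $q\geq1$ and a proper subspace $U\subset\R^n$, closed under $\tA_\one$, that contains $\one$, the columns of $\Bv_\one$, and the columns of every product $\Lv_{p_1}(\one)\cdots\Lv_{p_q}(\one)$. The same holds with $\tA_t$ replaced throughout by its symmetrization.
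\end{prop}

\begin{proof}
    Symmetrization preserves \eqref{eq:family} and the stated properties of $\Lv_p$, so one argument covers both cases. Treat $t_1,\dots,t_n$ as indeterminates, and let $I$ be the ideal they generate in $\R[t]$. Let $\W=\W(\tA_t,\Bv_t)\subset\R(t)^n$, and let $Y$ be the set of polynomial row vectors that annihilate $\W$. By clearing denominators, $Y$ spans the annihilator of $\W$.

    Define polynomial vectors $\zv_r\in\W$ by $\zv_0=0$ and $\zv_{r+1}=\tA_t\zv_r^d+\Bv_t\one$. With every input set to $1$, this reads
    \begin{equation}\label{eq:iteration}
        z_{r+1,i}=(1-t_i)\,\zv_r^{\tau(i)}+t_i\,\zv_r^{\mu(i)}.
    \end{equation}

    \textit{Step 1: $\one\in\W$.} We claim that $z_{r,i}\equiv1\pmod{I^{N+1}}$ whenever $N\geq0$ and $r\geq Nn+i$. By induction on $Nn+i$, the entries of $\zv_{r-1}$ before the $i$th are congruent to $1$ modulo $I^{N+1}$, and all its entries are congruent to $1$ modulo $I^N$. Hence
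    \begin{equation*}
        z_{r,i}-1=(1-t_i)\big(\zv_{r-1}^{\tau(i)}-1\big)+t_i\big(\zv_{r-1}^{\mu(i)}-1\big)\in I^{N+1}.
    \end{equation*}
    For $\yv\in Y$, the polynomial $\yv\one=\yv(\one-\zv_r)$ therefore lies in every power of $I$, and so it is zero. Thus $\one\in\W$. It follows that $\Lv_p\W\subset\W$ and $Y\Lv_p\subset Y$.

    \textit{Step 2: multiplication by $\Lv_p$ does not raise degrees in $Y$.} Write $\deg_i$ for the degree in $t_i$, taking the maximum over the entries of a vector. Suppose that $\deg_i(\yv\Lv_p)>\deg_i\yv$ for some $\yv\in Y$. Only row $i$ of $\Lv_p$ involves $t_i$, so $\tau(i)\neq\mu(i)$, $y_i\neq0$, and $\deg_iy_i=\deg_i\yv$.

    Then no $\zv_r$ involves $t_i$. Indeed, if $\zv_r$ does not, then by \eqref{eq:iteration} neither does $z_{r+1,j}$ for $j\neq i$. Comparing degrees in
    \begin{equation*}
        y_i\,z_{r+1,i}=-\sum_{j\neq i}y_j\,z_{r+1,j}
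    \end{equation*}
    gives the same conclusion for $z_{r+1,i}$.

    On the other hand, induction on $r$ shows that $z_{r,j}$ is the zero polynomial for $j\notin V_r$, and takes the value $1$ at $t=0$ for $j\in V_r$. Take $r=\ell(i)$. Since $\tau(i)\neq\mu(i)$, the tail of $\mu(i)$ does not lie in $V_{r-1}$. So $z_{r,i}=(1-t_i)\zv_{r-1}^{\tau(i)}$ is a nonzero multiple of $1-t_i$, a contradiction.

    \textit{Step 3: long products map into $\W$.} Let $0\neq\yv\in Y$. By Step 2, every vector $\yv\Lv_{p_1}\cdots\Lv_{p_q}$ has total degree at most $D=\sum_i\deg_i\yv$. The matrices $\Lv_p(0)$ are strictly lower triangular, so a product of any $n$ of the $\Lv_p$ has entries in $I$. For $q\geq n(D+1)$ the vector has entries in $I^{D+1}$, and hence it vanishes. Choose $q$ large enough for finitely many $\yv$ that span the annihilator of $\W$. Then the columns of all products of length $q$ lie in $\W$.

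    Finally, append these columns and $\one$ to $\Bv_t$, obtaining a polynomial matrix $\Bv_t^+$ with $\W(\tA_t,\Bv_t^+)=\W$. By hypothesis $\W$ is proper, so every $n\times n$ minor of $\Cv(\tA_t,\Bv_t^+)$ is the zero polynomial. Take $U=\W(\tA_\one,\Bv_\one^+)$.
\end{proof}

\begin{prop}\label{prop:matching}
    For the unsymmetrized tensor $\tA_\one$, there is no subspace $U$ as in Proposition \ref{prop:transfer}.
\end{prop}

\begin{proof}
    Suppose that there is. Choose a nonzero row vector $\yv$ annihilating $U$ whose support $S$ is as small as possible. Then any set of fewer than $|S|$ coordinates can be prescribed freely on $U$. If $\mu(i)$ has a control vertex as its tail, then the unit vector $\ev_i$ is a column of $\Bv_\one$, and $i\notin S$. So for $i\in S$ the tail of $\mu(i)$ is a tuple $(\mu_1(i),\dots,\mu_d(i))$. These tuples are distinct, and
    \begin{equation*}
        \tA_\one(\vv^1,\dots,\vv^d)_i=v^1_{\mu_1(i)}\cdots v^d_{\mu_d(i)}.
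    \end{equation*}

    Some $\mu_p$ is injective on $S$. Otherwise, fix $i\in S$, and for each $p$ choose $\vv^p\in U$ equal to $1$ at $\mu_p(i)$ and to $0$ on the rest of $\mu_p(S)$. This would give $0=\yv\,\tA_\one(\vv^1,\dots,\vv^d)=y_i$.

    For such a $p$, the vector $\yv\Lv_p(\one)=\sum_{i\in S}y_i\,\ev_{\mu_p(i)}^\top$ again has exactly $|S|$ nonzero entries. It annihilates $U$, since $\one\in U$ gives $\Lv_p(\one)U\subset U$. Repeating the argument $q$ times yields $\yv\Lv_{p_1}(\one)\cdots\Lv_{p_q}(\one)\neq0$, although the columns of this product lie in $U$.
\end{proof}

By Propositions \ref{prop:transfer} and \ref{prop:matching}, some real pair $(\tA_t,\Bv_t)$ has full rank. A small perturbation of it is a realization of full rank. Together with Proposition \ref{prop:easy}, this proves Theorem \ref{thm:rank}.

\section{Two Tests for Structural Controllability}\label{sec:tests}
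We turn to Theorem \ref{thm:dynamic}, so distinct hyperedges now have distinct monomials. The necessity follows from Propositions \ref{prop:test} and \ref{prop:easy}. For the converse it suffices, by Proposition \ref{prop:test} and a perturbation, to find $t$ for which the symmetrized pair in \eqref{eq:family} has full rank.

\subsection{Regular Matchings}

\begin{defn}[Regular Matching]\label{def:regular}
    The \textit{exponent matrix} of a matching $\mu$ is the $n\times n$ matrix $\Mv$ in which $M_{ij}$ is the exponent of $x_j$ in $\xv^{\mu(i)}$. Put $\Mv$ in block lower triangular form by grouping the vertices into the strongly connected components of its graph. A diagonal block is \textit{cyclic} unless it is a $1\times1$ zero block. The matching is regular if every cyclic block is nonsingular.
\end{defn}

\begin{proof}[Proof of Theorem \ref{thm:dynamic}(a)]
    Let $\mu$ be regular, and suppose that no $t$ gives full rank. Take $U$ and $q$ from the symmetrized case of Proposition \ref{prop:transfer}, in which $\Lv_p(\one)=\Mv/d$ for all $p$. Choose $\yv\neq0$ annihilating $U$ whose last nonzero block $Q$ comes as early as possible. The coordinates in the blocks before $Q$ are then linearly independent on $U$.

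    From $\yv\Mv^q=0$ we get $\yv_Q(\Mv_{QQ})^q=0$, so $\Mv_{QQ}$ is a $1\times1$ zero block. The polynomial $\sum_iy_i\xv^{\mu(i)}$ therefore involves only inputs and coordinates before $Q$. It vanishes for all $\xv\in U$ and $\uv\in\R^m$, so it is the zero polynomial. This is impossible, since its monomials are distinct.
\end{proof}

Every matching of a linear system is regular, because its cyclic blocks are permutation matrices. For a nonlinear example, take $\dot x_i=a_ix_i^2x_{i+1}+b_iu$ with indices modulo $n\geq3$. Matching each vertex to its cubic term gives a strictly diagonally dominant $\Mv$, so (a) applies. Part (b) does not, since an accessible subsystem without dilations must keep at least $2n-1$ coefficients.

\subsection{One Feedback Coefficient}

\begin{lemma}\label{lem:monomials}
    Let $J$ be a set of coordinates, any $r$ or fewer of which are linearly independent on a subspace $W\subset\R^n$. Then any $r$ or fewer distinct monomials in these coordinates are linearly independent on $W$.
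\end{lemma}

\begin{proof}
    A product of nonzero linear forms is nonzero, which settles $r=1$ and excludes relations with one term. Given a relation with between $2$ and $r$ terms, divide by the greatest common divisor of its monomials. Some $x_j$ now divides some of the terms but not all. Restricting to $W\cap\{x_j=0\}$ leaves a nontrivial relation with at most $r-1$ terms. Any $r-1$ or fewer of the other coordinates in $J$ are independent on this subspace, so induction gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dynamic}(b)]
    Carry out the construction of Section \ref{sec:hard} in the given subsystem. Then $\tau$ and $\mu$ differ at no more than one vertex. If they agree everywhere, then $\Mv$ is strictly lower triangular and (a) applies. Otherwise let them differ at $h$, and put $e=\tau(h)$. Set every $t_i=1/2$, and let $W$ be the space $\W$ of the symmetrized pair. No coordinate vanishes identically on $W$, because $\zv_n$ in \eqref{eq:iteration} has positive entries.

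    If $W$ contains the unit vectors indexed by a tail, then applying the tensor to them shows that $W$ contains the coefficient vector of that monomial. It also contains the coefficient vector of each input. For $\ell(j)<\ell(h)$, the coefficient vector of $\xv^{\tau(j)}$ is $\ev_j$. By induction on the level, $W$ contains all these $\ev_j$, and hence it contains the coefficient vector $\cv$ of $\xv^e$.

    Suppose that $W$ is proper. Choose $\yv\neq0$ annihilating $W$ with support $S$ of least size $s$, and subject to this with $\max S$ least. Then $s\geq2$. Multiplying the right side of \eqref{eq:family} by $\yv$ gives a polynomial $g$ that involves no inputs and vanishes on $W$. Since $\yv\cv=0$, its monomials are exactly the $\xv^{\mu(j)}$ with $j\in S$ and $\mu(j)\neq e$. In particular $g$ has $s$ or $s-1$ terms, so $g\neq0$.

    If $h\in S$, then $\yv\cv=0$ forces $\mu(j)=e$ for some $j\in S$. So $g$ has $s-1$ terms, while any $s-1$ coordinates are independent on $W$. If $h\notin S$, then $g$ involves only coordinates with index less than $\max S$, and any $s$ or fewer of those are independent on $W$. Both cases contradict Lemma \ref{lem:monomials}.
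\end{proof}

\subsection{The Remaining Case}
The only part of Section \ref{sec:hard} that does not survive symmetrization is Proposition \ref{prop:matching}. For example, let the matched monomials be
\begin{equation*}
    \big(x_3x_4x_5,\ \ x_4^3,\ \ x_1^3,\ \ x_1^2x_2,\ \ x_1x_2^2\big).
\end{equation*}
The subspace $\{x_1=x_2,\ x_3=x_4=x_5\}$ is closed under the symmetrized tensor, and it contains $\one$ and the columns of $\Mv^3$. This shows a limit of the method and is not a counterexample to the criterion. We do not know whether the converse in Theorem \ref{thm:dynamic} holds without hypothesis (a) or (b).

\end{document}
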